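# A Restart Scheme with Optimal Superlinear Convergence on Randomly Tilted Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restart FISTA converges linearly on composite convex problems with quadratic growth, and in the worst case no first-order method is faster than linear. We show that this barrier disappears when the linear term of the problem is slightly perturbed, and we determine the rate that replaces it. The objective is the sum of any convex function with Lipschitz gradient, any closed convex function with bounded domain, and a Gaussian linear term. No growth condition or second-order regularity is assumed. We present a restart scheme whose error after $N$ gradient and proximal evaluations is $N^{-(1-o(1))N}$ with high probability, uniformly over all such problems. The bound applies once $N$ exceeds a polynomial in the dimension and the inverse noise level. We prove a matching lower bound for every randomized method, even one with access to derivatives of all orders. The smoothed oracle complexity of composite convex minimization is therefore $(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. Dimension and conditioning do not affect the leading term.

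**Keywords:** Restart FISTA, convex optimization, smoothed analysis, superlinear convergence, oracle complexity.

## I. Introduction

Nesterov's fast gradient method [1] and its composite version FISTA [2] have error $O(1/k^2)$ after $k$ iterations. Restarting them often helps [3], and it yields linear convergence under quadratic functional growth with parameter $\mu$ [4]. Alamo, Krupa and Limon [5] gave a scheme that needs $O(\mu^{-1/2}\ln(1/\epsilon))$ iterations and uses neither $\mu$ nor the optimal value; see also [6]. Adaptive methods now cover much more general growth and smoothness conditions [7]–[10].

In the worst case the factor $\ln(1/\epsilon)$ cannot be removed, even for smooth strongly convex functions in fixed dimension [11]. It is natural to ask whether linear convergence is also the best one can expect on typical problems. Smoothed analysis [12] makes this precise: an adversary chooses the problem, which is then slightly perturbed at random. Linear rates with polynomial constants are known for perturbed matrix games [13] and random linear programs [14]. In [15], a smooth convex function is perturbed by a random quadratic that makes it strongly convex.

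Faster rates are known under additional regularity. Quasi-Newton methods have explicit local bounds of the form $(C/k)^k$ on the objective error for strongly convex functions with Lipschitz Hessian [16], [17]. Nonsmooth Newton methods require semismoothness and a nonsingularity condition [18]. In one dimension, bisection can be beaten on average over a prior on smooth functions [19].

In this paper we show that a random linear term replaces all of these hypotheses. For every composite convex problem with bounded domain, the proposed scheme has error at most

$$\frac{\sigma^2}{L}\left(\frac{\mathrm{poly}(n,\,LD/\sigma,\,1/\delta,\,\ln N)}{N}\right)^{N}$$

with probability at least $1-2\delta$. Here $n$ is the dimension, $L$ the smoothness constant, $D$ the radius of the domain and $\sigma$ the noise level. We also show that every method has error at least $(\sigma^2/L)\,(c/(N\ln^4N))^N$ on some problem of the class, with probability at least $9/10$. To our knowledge, these are the first uniform superlinear guarantee and the first sharp determination of the dependence on $\epsilon$ in this model.

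The scheme takes randomized chord steps with a fixed matrix. When a progress test fails, it calls restart FISTA and rebuilds the matrix. Restarts are rare because the Jacobians of the solution map, averaged at finer and finer scales, form a bounded martingale. They can therefore change appreciably at only a limited number of scales.

Several ingredients are borrowed. Reusing a Jacobian goes back to Shamanskii [20]; see also [21]. The normal map is due to Robinson [22]. Quadratic growth for almost every tilt follows from Alexandrov's theorem [23], and [24] gives related bounds on near-optimal points under Gaussian perturbations. The quantitative form that we need is obtained by the classical method of sliding paraboloids, as used in [25]. That Lipschitz maps are nearly affine at most scales is the principle of Dorronsoro's theorem [26]; Gaussian smoothing is used for this purpose in [27]. One estimate is a version of the Marcinkiewicz integral [28].

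Section II states the problem. Section III analyzes restart FISTA near tilts with quadratic growth, and Section IV gives the affine approximation result. Section V presents the scheme and its rate. Section VI proves optimality, and Section VII concludes. The proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The Jacobian of a map $S$ is $S'$. The letter $Z$ denotes a standard Gaussian vector in $\mathbb R^n$, independent of everything else. We often use the total variation bound

$$\mathrm{TV}\big(\mathcal N(a,\rho^2I),\,\mathcal N(0,\rho^2I)\big)\le \frac{\|a\|}{2\rho},\tag{1}$$

which follows from Pinsker's inequality.

## II. Problem Formulation

Let $F=h+\Psi$ and $F_u(x)=F(x)-\langle u,x\rangle$. We consider the problem

$$f^*=\min_{x\in\mathbb R^n} f(x),\qquad f(x)=F_v(x)=h(x)+\Psi(x)-\langle v,x\rangle .\tag{2}$$

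Constraints are included in $\Psi$.

**Assumption 1.**

(i) $h:\mathbb R^n\to\mathbb R$ is convex and $\nabla h$ is $L$-Lipschitz.

(ii) $\Psi$ is proper, closed and convex, and $\|x\|\le D$ for all $x\in\mathrm{dom}\,\Psi$.

(iii) $v\sim\mathcal N(0,\sigma^2I)$, with $0<\sigma\le LD$, is drawn after $h$ and $\Psi$ have been fixed.

A method knows $n,L,D,\sigma$, but not $v$. It can evaluate $x\mapsto\nabla h(x)-v$ and the proximal map

$$p(z)=\arg\min_x\ \Psi(x)+\tfrac L2\|x-z\|^2 .$$

It has *budget* $N$ if it evaluates each of these maps at most $N$ times. We fix $\delta\in(0,1/4]$ and set

$$\kappa=\frac{\sqrt n\,LD}{\delta\sigma},\qquad M=7\kappa .$$

Dividing $f$ by $L$ replaces $\sigma$ by $\sigma/L$ and leaves $\kappa$ unchanged. We therefore take $L=1$, except in the statements of Properties 4–6.

**Definition 1 (Normal map).** $G(z)=\nabla h(p(z))+z-p(z)$.

We have $G(z)\in\partial F(p(z))$. Hence $p(z)$ solves (2) whenever $G(z)=v$. Computing $G(z)-v$ takes one proximal evaluation and one gradient evaluation. The maps $p$, $I-p$, $\nabla h$ and $I-\nabla h$ are nonexpansive, so $G$ is $2$-Lipschitz.

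## III. Restart FISTA near Tilts with Quadratic Growth

Let $\Gamma$ be the set of $u\in\mathbb R^n$ for which some point $x(u)$ satisfies

$$F_u(x)\ge F_u(x(u))+\frac1{2\kappa}\|x-x(u)\|^2,\qquad\forall x\in\mathbb R^n.\tag{3}$$

We denote by $d(u)$ the distance from $u$ to $\Gamma$. The first property shows that $\Gamma$ is large and that $G$ has a well-behaved inverse on it.

**Property 1.** Suppose that Assumption 1 holds. Then $\Gamma$ is closed, and there is a map $S:\mathbb R^n\to\mathbb R^n$ such that:

(i) $\mathbb P(v\notin\Gamma)\le\delta$.

(ii) $S$ is $M$-Lipschitz and $\langle S(u)-S(u'),u-u'\rangle\ge\frac12\|u-u'\|^2$ for all $u,u'$.

(iii) For $u\in\Gamma$, $S(u)=x(u)-\nabla h(x(u))+u$ and $p(S(u))=x(u)$. For every $u$, $\|G(S(u))-u\|\le3M\,d(u)$.

(iv) If $v\in\Gamma$, then for every $z$,

$$\|z-S(v)\|\le M\|G(z)-v\|,\qquad f(p(z))-f^*\le2\kappa\|G(z)-v\|^2 .$$

*Proof.* See Appendix A.

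Algorithm 1 approximates $S(v+w)$ for an additional tilt $w$ chosen by the method. Its accuracy is tied to the budget $N$.

> **Algorithm 1:** Restart FISTA, $\mathrm{RF}(w,z)$
>
> 1. Set $x=p(z)$.
> 2. Repeat $\lceil\log_2N\rceil$ times: replace $x$ by the result of $\lceil4\sqrt\kappa\,\rceil$ FISTA iterations on $f-\langle w,\cdot\rangle$, started at $x$.
>
> **Output:** $x-(\nabla h(x)-v)+w$.

**Property 2.** Suppose that Assumption 1 holds and $N\ge7$. Algorithm 1 uses at most $12\sqrt\kappa\ln N$ evaluations of each map. With $u=v+w$,

$$\|\mathrm{RF}(w,z)-S(u)\|\le\frac1N\min\{2D,\ \|z-S(u)\|\}+3M\,d(u).$$

*Proof.* See Appendix B.

## IV. Affine Approximation at Most Scales

Given a budget $N\ge 7$, define

$$m=\left\lceil\frac{700\,n\kappa\ln^2N}{\delta}\right\rceil .\tag{4}$$

In this section and the next we suppose that $N\ge m^{16}$, and we set

$$\theta=\sqrt{\frac{m^{15}}N},\qquad\eta=\frac\theta{m^5},\qquad r_k=\sigma\theta^k,\qquad T=\left\lceil N-\frac N{\ln N}\right\rceil .\tag{5}$$

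These choices give $m\ge400nM$, $\theta\le1/2$, $\eta^2=m^5/N$ and $T+1\le N$.

**Definition 2 (Regular vector).** Given $v$ and a matrix $H_k$, a vector $\zeta\in\mathbb R^n$ is *$k$-regular* if

$$\|S(v+r_k\zeta)-S(v)-r_kH_k\zeta\|\le\eta r_k\qquad\text{and}\qquad d(v+r_k\zeta)\le\frac{\eta r_k}M .$$

We denote by $\pi_k$ the standard Gaussian measure of the set of vectors that are not $k$-regular.

The following property takes the place of a Lipschitz condition on the Hessian.

**Property 3.** Suppose that Assumption 1 holds. On an extension of the probability space of $v$, there are random matrices $H_1,H_2,\dots$ such that:

(i) $\|H_k\|\le M$ and $\|H_k^{-1}\|\le2$.

(ii) $H_{k+1}=H_k$ unless $m$ divides $k+1$.

(iii) $\displaystyle\mathbb E\Big[\mathbf 1_{\{v\in\Gamma\}}\sum_{k=1}^T\pi_k\Big]\le\frac{2N}{m^2}$.

*Proof.* See Appendix C.

## V. A Restart Scheme with Superlinear Convergence

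Algorithm 2 maintains an estimate $c$ of $S(v)$, a matrix $A$ and a safeguard point $y_k$. Each step tries to gain a factor $\theta$ with one evaluation of $G$. The query is randomized at scale $r_k$ because Property 3 controls most points of a neighborhood, not all of them.

> **Algorithm 2:** Superlinearly convergent restart scheme
>
> **Require:** budget $N$ and the parameters (4), (5).
>
> 1. Set $c=y_0=\mathrm{RF}(0,0)$ and $A=I$.
> 2. For $k=1,\dots,T$:
>    - Draw $Z_k\sim\mathcal N(0,I)$. Set $z=c+r_kAZ_k$ and $g=G(z)-v$.
>    - **If** $\|g\|\le2mr_k$, set $y_k=z$ and $c=z-Ag$.
>    - **Otherwise restart:**
>      - Set $c=y_k=\mathrm{RF}(0,y_{k-1})$.
>      - Draw a uniformly random orthonormal basis $q_1,\dots,q_n$ and, independently, $\chi$ distributed as $\|Z\|$.
>      - Set $\displaystyle A=\frac1{r_k\chi}\sum_{i=1}^n\big(\mathrm{RF}(r_k\chi q_i,\,c)-c\big)\,q_i^\top$.
>
> **Output:** $\hat x=p(y_T)$. The run is abandoned if it would exceed the budget.

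The next property is the first main result.

**Property 4.** Suppose that Assumption 1 holds and $N\ge m^{16}$, with $m$ given by (4). With probability at least $1-2\delta$ over $v$ and the random draws, Algorithm 2 finishes within budget $N$ and

$$f(\hat x)-f^*\le\frac{\sigma^2}L\left(\frac{m^{16}}N\right)^N .$$

*Proof.* See Appendix D.

## VI. Optimality of the Rate

A *local oracle* for $h$ answers a query $x$ with information determined by the restriction of $h$ to an arbitrarily small neighborhood of $x$. This includes the value, the gradient and any higher derivatives that exist. The second main result is a lower bound for all such oracles.

**Property 5.** There is a universal constant $c>0$ for which the following holds. Let $n\ge1$, $\sigma\le LD/(20\sqrt n)$ and $N\ge3$, and let $\Psi$ be the indicator function of $\{\|x\|\le D\}$. Consider any randomized method that knows $\Psi$ and $v$, makes at most $N$ queries to a local oracle for $h$, and outputs $\hat x$. Then there is an $(L/3)$-strongly convex function $h$ with $L$-Lipschitz gradient such that

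$$\mathbb P\left(f(\hat x)-f^*\ge\frac{\sigma^2}L\Big(\frac c{N\ln^4N}\Big)^N\right)\ge\frac9{10}.$$

*Proof.* See Appendix E.

Let $N(\epsilon)$ be the smallest budget with which some method achieves $f(\hat x)-f^*\le\epsilon$, with probability at least $1-2\delta$, for every $h$ and $\Psi$ allowed by Assumption 1.

**Property 6.**

(i) For every $\gamma>0$ there is $C$, depending only on $\gamma$, such that whenever $\ell=\ln(\sigma^2/(L\epsilon))\ge3$,

$$N(\epsilon)\le(1+\gamma)\frac{\ell}{\ln\ell}+\Big(\frac{n\kappa}\delta\Big)^C .$$

(ii) For fixed $n,L,D,\delta$ and $\sigma\le LD/(20\sqrt n)$,

$$\lim_{\epsilon\to0}\ N(\epsilon)\,\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}=1 .$$

(iii) Replace Assumption 1(iii) by the assumption that $v$ has an arbitrary, unknown density. Run Algorithm 2 with $\sigma=LD$ and $\delta=1/\ln N$. Then $f(\hat x)-f^*\le LD^2N^{-(1-o(1))N}$ with probability tending to one as $N\to\infty$, uniformly in $h$ and $\Psi$.

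*Proof.* See Appendix F.

In the bounds for restart FISTA, the conditioning multiplies $\ln(1/\epsilon)$. By claim (i), it need only be paid once, as an additive term. By claim (iii), the asymptotic rate requires no knowledge of the perturbation, of a growth parameter or of $f^*$.

## VII. Conclusions

A random linear term makes every composite convex problem with bounded domain solvable at the rate $N^{-(1-o(1))N}$. No local oracle allows a better uniform rate. The optimal rate is attained by a first-order scheme that calls restart FISTA only when a progress test fails.

The result concerns oracle complexity in exact arithmetic, and the accuracy refers to the perturbed problem. The scheme stores an $n\times n$ matrix, and the threshold $N\ge m^{16}$ has not been optimized, so we make no claim about practical performance. The best additive term in Property 6(i) remains open. So does the case of perturbations confined to a subspace, which arises in model predictive control.

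## References

[1] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, 1983.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[3] B. O'Donoghue and E. Candès, "Adaptive restart for accelerated gradient schemes," *Found. Comput. Math.*, 2015.

[4] I. Necoara, Y. Nesterov and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," *Math. Program.*, 2019.

[5] T. Alamo, P. Krupa and D. Limon, "Restart FISTA with global linear convergence," arXiv:1906.09126.

[6] O. Fercoq and Z. Qu, "Adaptive restart of accelerated gradient methods under local quadratic growth condition," *IMA J. Numer. Anal.*, 2019.

[7] J. Renegar and B. Grimmer, "A simple nearly-optimal restart scheme for speeding-up first order methods," arXiv:1803.00151.

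[8] Y. Wu and B. Grimmer, "A parameter-free restart scheme without logarithmic overheads in sublinear regimes," arXiv:2605.30502.

[9] L. Jiang, K. Tang and Z. Zhang, "Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness," arXiv:2607.11878.

[10] I. Kuruzov, A. Vyguzov, I. Dorofeev and A. Gasnikov, "Universal restart-free proximal acceleration with upper and lower curvature adaptation," arXiv:2611.41731.

[11] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

[13] I. Anagnostides and T. Sandholm, "Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis," arXiv:2410.21636.

[14] Z. Xiong, "High-probability polynomial-time complexity of restarted PDHG for linear programming," arXiv:2501.00728.

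[15] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282.

[16] A. Rodomanov and Y. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods," *J. Optim. Theory Appl.*, 2021.

[17] Q. Jin and A. Mokhtari, "Non-asymptotic superlinear convergence of standard quasi-Newton methods," *Math. Program.*, 2023.

[18] L. Qi and J. Sun, "A nonsmooth version of Newton's method," *Math. Program.*, 1993.

[19] E. Novak, K. Ritter and H. Woźniakowski, "Average-case optimality of a hybrid secant-bisection method," *Math. Comp.*, 1995.

[20] V. Shamanskii, "A modification of Newton's method," *Ukrainian Math. J.*, 1967.

[21] N. Doikov, E. M. Chayti and M. Jaggi, "Second-order optimization with lazy Hessians," *ICML*, 2023.

[22] S. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.*, 1992.

[23] L. Evans and R. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

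[24] H. Ota, "Sharp bounds for near-maximizers of Gaussian processes," arXiv:2611.16233.

[25] O. Savin, "Small perturbation solutions for elliptic equations," *Comm. Partial Differential Equations*, 2007.

[26] J. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, 1985.

[27] T. Hytönen and A. Naor, "Heat flow and quantitative differentiation," *J. Eur. Math. Soc.*, 2019.

[28] E. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[29] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[30] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

## Appendix

### A. Proof of Property 1

The set $\Gamma$ is closed. Indeed, if $u_i\to u$ with $u_i\in\Gamma$, a subsequence of the bounded sequence $x(u_i)$ converges, and (3) passes to the limit by lower semicontinuity of $F$.

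**First claim.** Define

$$\varphi(t)=\max_x\Big\{\langle t,x\rangle-F(x)+\frac{\|x\|^2}{2\kappa}\Big\}.$$

The maximum is attained, $\varphi$ is convex and $D$-Lipschitz, and every maximizer is a subgradient of $\varphi$ at $t$. Let $P$ be the proximal map of $\varphi/\kappa$ and put $y(u)=\kappa(u-P(u))$. Then $y(u)\in\partial\varphi(P(u))$, so $\|y(u)\|\le D$.

Suppose that $\varphi$ is differentiable at $t=P(u)$. Then $y=y(u)$ is the maximizer, so for every $x$,

$$F(x)-\frac{\|x\|^2}{2\kappa}-\langle t,x\rangle\ge F(y)-\frac{\|y\|^2}{2\kappa}-\langle t,y\rangle .$$

Substituting $t=u-y/\kappa$ gives (3) with $x(u)=y$.

Thus $P$ maps the complement of $\Gamma$ into the null set where $\varphi$ is not differentiable. By the area formula for Lipschitz maps [23], $\det P'=0$ almost everywhere outside $\Gamma$. Since $\|P'\|\le1$, we have $\operatorname{tr}P'\le n$ almost everywhere, and $\operatorname{tr}P'\le n-1$ where $P'$ is singular. Hence $\operatorname{div}y\ge\kappa\mathbf 1_{\mathbb R^n\setminus\Gamma}$ almost everywhere. Gaussian integration by parts gives

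$$\kappa\,\mathbb P(v\notin\Gamma)\le\mathbb E\operatorname{div}y(v)=\frac{\mathbb E\langle v,y(v)\rangle}{\sigma^2}\le\frac{\sqrt nD}\sigma=\kappa\delta .$$

**Second claim.** Define $S$ on $\Gamma$ by the formula in (iii), and let $R=S-I/2$. For $u,u'\in\Gamma$ put

$$w=u-u',\qquad a=x(u)-x(u'),\qquad b=\nabla h(x(u))-\nabla h(x(u')).$$

Adding the inequalities (3) for $u$ and $u'$ gives $\langle a,w\rangle\ge\|a\|^2/\kappa$. Monotonicity of $\partial\Psi$ and cocoercivity of $\nabla h$ give $\langle a,w\rangle\ge\langle a,b\rangle\ge\|b\|^2$.

Let $\Delta=R(u)-R(u')=a-b+w/2$. Using $\langle b,w\rangle\le\frac34\|b\|^2+\frac13\|w\|^2$, we obtain

$$\langle\Delta,w\rangle\ge\frac{\|a\|^2}{4\kappa}+\frac{\|w\|^2}6 .$$

Since $\|a-b\|\le\|a\|$, the Cauchy–Schwarz inequality gives

$$\|\Delta\|^2\le\Big(\|a\|+\frac{\|w\|}2\Big)^2\le\Big(4\kappa+\frac32\Big)\langle\Delta,w\rangle\le6\kappa\langle\Delta,w\rangle .$$

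This says that $I-R/(3\kappa)$ is nonexpansive on $\Gamma$. By Kirszbraun's theorem [29, 2.10.43], it has a nonexpansive extension $U:\mathbb R^n\to\mathbb R^n$. The map $I-U$ is monotone and $2$-Lipschitz. Therefore $S=I/2+3\kappa(I-U)$ extends $S$ and satisfies (ii).

**Third claim.** For $u\in\Gamma$, optimality gives $u-\nabla h(x(u))\in\partial\Psi(x(u))$. Hence $p(S(u))=x(u)$ and $G(S(u))=u$. The map $G\circ S-I$ is $(2M+1)$-Lipschitz and vanishes on $\Gamma$, which gives the bound.

**Fourth claim.** Let $x=p(z)$ and $g=G(z)-v\in\partial f(x)$. Then

$$\frac{\|x-x(v)\|^2}{2\kappa}\le f(x)-f^*\le\|g\|\,\|x-x(v)\| .$$

So $\|x-x(v)\|\le2\kappa\|g\|$ and $f(x)-f^*\le2\kappa\|g\|^2$. Finally,

$$z-S(v)=(I-\nabla h)(x)-(I-\nabla h)(x(v))+g,$$

which has norm at most $(2\kappa+1)\|g\|\le M\|g\|$. ∎

### B. Proof of Property 2

The number of evaluations is $\lceil\log_2N\rceil\lceil4\sqrt\kappa\,\rceil+1\le12\sqrt\kappa\ln N$.

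After $k$ iterations on $F_u$ from $x_0$, FISTA satisfies

$$F_u(x_k)-F_u(x)\le\frac{2\|x_0-x\|^2}{(k+1)^2},\qquad\forall x\in\mathrm{dom}\,\Psi .\tag{6}$$

See [30]. The proofs in [2], [5] are written for a minimizer $x$, but they do not use its optimality.

Let $\bar u$ be a point of $\Gamma$ closest to $u$, and put $d=d(u)$ and $\bar x=x(\bar u)$. Let $\rho$ and $\rho_+$ be the distances to $\bar x$ before and after one FISTA run. By (3) for $\bar u$ and by (6),

$$\frac{\rho_+^2}{2\kappa}-d\rho_+\le\frac{\rho^2}{8\kappa}.$$

Hence $\rho_+\le\rho/2+2\kappa d$, and the last point $x$ of Algorithm 1 satisfies

$$\|x-\bar x\|\le\frac{\|p(z)-\bar x\|}N+4\kappa d .$$

Since $\bar x=p(S(\bar u))$, we have $\|p(z)-\bar x\|\le\min\{2D,\|z-S(u)\|\}+Md$.

The output is $x-\nabla h(x)+u$. It lies within $\|x-\bar x\|+d$ of $S(\bar u)$, which lies within $Md$ of $S(u)$. The coefficients of $d$ add up to at most $2M+4\kappa+1\le3M$. ∎

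### C. Proof of Property 3

**Construction.** Let $\rho_b=\sigma\theta^{mb}$ for $b\ge0$. Realize $v$ as the limit of a random walk with $v_0=0$ and independent increments

$$v_{b+1}-v_b\sim\mathcal N\big(0,(\rho_b^2-\rho_{b+1}^2)I\big).$$

Then $v-v_b\sim\mathcal N(0,\rho_b^2I)$ is independent of $v_0,\dots,v_b$. The Jacobian $S'$ exists almost everywhere, so we may define

$$S_b(u)=\mathbb E\,S(u+\rho_bZ),\qquad K_b=S_b'(v_b)=\mathbb E[S'(v)\mid v_0,\dots,v_b].$$

By Property 1(ii), $\|K_b\|\le M$ and $\langle K_b\zeta,\zeta\rangle\ge\|\zeta\|^2/2$ for all $\zeta$. In particular, $\|K_b^{-1}\|\le2$.

For $b\ge1$ and $bm\le k<(b+1)m$, set $H_k=K_{b-1}$. For $k<m$, set $H_k=K_0$. The first two claims follow.

The sequence $(K_b)$ is a martingale with $\|K_b\|_F^2\le nM^2$. Its increments are orthogonal, so the numbers $Q_b=\mathbb E\|K_{b+2}-K_{b-1}\|_F^2$ satisfy

$$\sum_{b\ge1}Q_b\le3nM^2.\tag{7}$$

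**The affine condition.** Fix $b\ge1$ and $k$ with $bm\le k<(b+1)m$. Write $r=r_k$, $i=b-1$ and $j=b+2$. Then $r/\rho_i\le\theta^m$ and $\rho_j/r\le\theta^m$. Put

$$e=S(v+rZ)-S(v)-rK_iZ,$$

$$\tilde e=S_j(v_j+rZ)-S_j(v_j)-rK_iZ=r\int_0^1\big(S_j'(v_j+trZ)-S_i'(v_i)\big)Z\,dt .$$

Since $S$ is $M$-Lipschitz, $\|e-\tilde e\|\le2M(\|v-v_j\|+\sqrt n\rho_j)$. Therefore

$$\mathbb E\|e-\tilde e\|^2\le16nM^2\theta^{2m}r^2 .$$

Fix $Z$ and $t$. By (1), applied to $v_j-v_i$, the laws of $(v_i,v_j+trZ)$ and $(v_i,v_j)$ are within total variation distance $\theta^m\|Z\|$. The function $\|S_j'(\cdot)-S_i'(\cdot)\|^2$ takes values in $[0,4M^2]$. Hence

$$\mathbb E\big[\|S_j'(v_j+trZ)-S_i'(v_i)\|^2\,\big|\,Z\big]\le Q_b+4M^2\theta^m\|Z\| .$$

Using $\mathbb E\|Z\|^3\le3n^2$, we get $\mathbb E\|\tilde e\|^2\le r^2(nQ_b+12n^2M^2\theta^m)$. Thus

$$\frac{\mathbb E\|e\|^2}{r^2}\le2nQ_b+56n^2M^2\theta^m\le2nQ_b+m^2\theta^m .$$

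Moreover, $m^2\theta^m/\eta^2=m^{12}\theta^{m-2}\le m^{-2}$, because $\theta\le1/2$ and $m\ge400$.

We apply Markov's inequality for each $k\ge m$, bound the probability by one for $k<m$, and use (7). The probabilities that $Z$ violates the first condition of Definition 2 then have a sum over $k\le T$ of at most

$$m+\frac{6mn^2M^2}{\eta^2}+\frac N{m^2}.\tag{8}$$

**The distance condition.** If $v\in\Gamma$, then $d(v+r_kZ)\le r_k\|Z\|$. By (1), the laws of $(Z,v+r_kZ)$ and $(Z,v)$ are within total variation distance $\sqrt n\theta^k$. Therefore

$$\mathbb P\Big(v\in\Gamma,\ d(v+r_kZ)>\frac{\eta r_k}M\Big)\le\sqrt n\theta^k+\frac{M^2}{\eta^2}\,\mathbb E\Big[\frac{d(v)^2}{r_k^2}\mathbf 1_{\{d(v)\le r_k\|Z\|\}}\Big].$$

For fixed $v$ and $Z$, the nonzero terms in brackets form a finite geometric progression in $k$. Its ratio is $\theta^{-2}$ and its largest term is at most $\|Z\|^2$, so its sum is at most $2\|Z\|^2$. Summing over $k\ge1$ gives at most

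$$\sqrt n+\frac{2nM^2}{\eta^2}.\tag{9}$$

Finally, $6mn^2M^2+2nM^2\le m^3/8$, $\eta^{-2}=N/m^5$ and $m+\sqrt n\le N/(2m^2)$. Hence (8) and (9) add up to at most $2N/m^2$. ∎

### D. Proof of Property 4

We analyze the algorithm without the budget limit and then bound its cost. Condition on $v\in\Gamma$ and on the matrices $H_k$, which are independent of the draws of the algorithm. Write $z^*=S(v)$. We may suppose that $\chi,q_1,\dots,q_n$ are drawn at every step, whether or not they are used.

**Step 1: the safeguard.** We claim that

$$\|y_k-z^*\|\le m^2r_k,\qquad k=0,\dots,T.\tag{10}$$

By Property 2, $\|y_0-z^*\|\le2D/N\le\sigma=r_0$. If step $k$ passes the test, Property 1(iv) gives $\|y_k-z^*\|\le2Mmr_k\le m^2r_k$. If step $k$ restarts, Property 2 and the induction hypothesis give

$$\|y_k-z^*\|\le\frac{m^2r_{k-1}}N\le\eta r_k,\tag{11}$$

where the last inequality is equivalent to $m^7\le N\theta^2=m^{15}$. This proves (10).

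Since $G$ is $2$-Lipschitz and $G(z^*)=v$, Property 1(iv) yields $f(\hat x)-f^*\le8\kappa m^4\sigma^2\theta^{2T}$. Since $\theta^{-2}\le N$ and $N-T\le N/\ln N$, we have $\theta^{2T}\le(e\theta^2)^N$. Hence

$$f(\hat x)-f^*\le\sigma^2m^5\Big(\frac{e\,m^{15}}N\Big)^N\le\sigma^2\Big(\frac{m^{16}}N\Big)^N .$$

It remains to bound the number of restarts. We call the state *accurate at $k$* if, at the start of step $k$,

$$\|c-z^*\|\le\frac{r_k}m\qquad\text{and}\qquad\|A-H_k\|\le m^2\eta .$$

**Step 2: a chord step preserves accuracy.** Suppose that the state is accurate at $k$. Write $r=r_k$ and $H=H_k$, and put

$$s=\frac{H^{-1}(c-z^*)}r,\qquad\zeta=Z_k+s .$$

Then $\|s\|\le2/m$, and $s$ is determined before $Z_k$ is drawn. By (1) and Markov's inequality, the condition

$$\zeta\text{ is }k\text{-regular and }\|Z_k\|\le m\tag{12}$$

fails with conditional probability at most $\pi_k+2/m$.

Suppose that (12) holds, and let $u=v+r\zeta$. We have

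$$z-z^*=rH\zeta+r(A-H)Z_k,$$

so $\|z-S(u)\|\le(1+m^3)\eta r$. Define

$$\xi=g-r\zeta=\big(G(z)-G(S(u))\big)+\big(G(S(u))-u\big).$$

By Property 1(iii),

$$\|\xi\|\le2(1+m^3)\eta r+3\eta r\le3m^3\eta r .$$

In particular, $\|g\|\le(m+2/m+3m^3\eta)r\le2mr$, so there is no restart. The new center $c_+=z-Ag$ satisfies

$$c_+-z^*=-r(A-H)s-A\xi .$$

Since $\|A\|\le M+1$,

$$\|c_+-z^*\|\le\big(2m+3(M+1)m^3\big)\eta r\le m^4\eta r=\frac{r_{k+1}}m .$$

The state is therefore accurate at $k+1$, provided that $H_{k+1}=H_k$.

**Step 3: a restart restores accuracy.** Each vector $\zeta_i=\chi q_i$ is standard Gaussian. Hence the condition

$$\zeta_1,\dots,\zeta_n\text{ are }k\text{-regular and }\ \frac1m\le\chi\le m\tag{13}$$

fails with probability at most $n\pi_k+2/m$.

Suppose that step $k$ restarts and that (13) holds. Write $r=r_k$ and $u_i=v+r\zeta_i$. By (11), the new center satisfies $\|c-z^*\|\le\eta r\le r_{k+1}/m$. Consequently $\|c-S(u_i)\|\le m^2r$, and Property 2 gives

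$$\|\mathrm{RF}(r\zeta_i,c)-S(u_i)\|\le\frac{m^2r}N+3\eta r\le4\eta r .$$

By regularity of $\zeta_i$, it follows that $\|\mathrm{RF}(r\zeta_i,c)-c-rH_k\zeta_i\|\le6\eta r$. Thus $\|(A-H_k)q_i\|\le6m\eta$ for each $i$, and

$$\|A-H_k\|\le6\sqrt n\,m\eta\le m^2\eta .$$

Again the state is accurate at $k+1$, provided that $H_{k+1}=H_k$.

**Step 4: counting.** Call step $k$ *exceptional* if at least one of the following occurs:

- the state is accurate at $k$ and (12) fails;
- (13) fails;
- $m$ divides $k+1$.

Let $k<k'$ be consecutive restarts. By Steps 2 and 3, the interval $[k,k']$ contains an exceptional step. Each step lies in at most two such intervals. So the number $R$ of restarts is at most one plus twice the number of exceptional steps.

We now remove the conditioning and apply Property 3(iii):

$$\mathbb E\big[\mathbf 1_{\{v\in\Gamma\}}R\big]\le1+2\Big((n+1)\frac{2N}{m^2}+\frac{5N}m\Big)\le\frac{13N}m .$$

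By Markov's inequality and Property 1(i), with probability at least $1-2\delta$ we have $v\in\Gamma$ and $R+1\le14N/(\delta m)$.

Each restart calls Algorithm 1 exactly $n+1$ times. Including the initialization and the output, the number of evaluations of each map on this event is at most

$$T+24n\sqrt\kappa\,(R+1)\ln N\le T+\frac{336\,n\sqrt\kappa\,N\ln N}{\delta m}\le T+\frac N{2\ln N}\le N .$$

Undoing the normalization $L=1$ completes the proof. ∎

### E. Proof of Property 5

By rescaling $x$ and $f$, we may take $L=\sigma=1$ and $D\ge20\sqrt n$. We construct a random $h$, independent of $v$, on which every deterministic method has the stated error with probability at least $9/10$. Averaging over the seed of a randomized method, and then over $h$, gives the claim.

**Construction.** Set

$$J=\Big\lceil N+\frac N{\ln N}\Big\rceil\le2N,\quad a=\frac1{10\sqrt N},\quad\tau=\frac1{1000\ln N},\quad B=4\Big\lceil\frac1{a\tau^2}\Big\rceil,\quad\rho_j=B^{-j}.$$

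Let $\omega$ be the continuous $1$-periodic function with $\omega(0)=0$, slope $1$ on $(0,\frac14)\cup(\frac34,1)$ and slope $-1$ on $(\frac14,\frac34)$. Its integral over a period is zero.

The *cells* of level $j\in\{1,\dots,J\}$ are the intervals $[i\rho_j,(i+1)\rho_j]$, $i\in\mathbb Z$. Each cell receives an independent label, uniform on $[-1,1]$. Let $\lambda_j(u)$ be the label of the level-$j$ cell that contains $u$, and put

$$s_j(u)=a\sum_{i\le j}\lambda_i(u)\,\omega'(u/\rho_i).$$

Because $4$ divides $B$, the functions $s_1,\dots,s_{j-1}$ are constant inside each cell of level $j$. Call that cell *active* if they all have absolute value at most $1/2$ there. Define

$$X(u)=2u+a\sum_j\rho_j\lambda_j(u)\,\omega(u/\rho_j),$$

where the sum runs over the levels whose cell containing $u$ is active.

Each term vanishes at the ends of its cell, so $X$ is well defined and continuous. Almost everywhere $X'=2+s_j$, where $j$ is the last active level. For this level $|s_j|\le1/2+a\le1$, so $1\le X'\le3$.

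Let $h_1$ be the convex conjugate of $u\mapsto\int_0^uX$. Then $h_1'=X^{-1}$, and

$$h(x)=h_1(x_1)+\frac12\sum_{i\ge2}x_i^2$$

is $1/3$-strongly convex with $1$-Lipschitz gradient.

The unconstrained minimizer of $h-\langle v,\cdot\rangle$ is $(X(v_1),v_2,\dots,v_n)$, whose norm is at most $3\|v\|$. It is feasible except with probability $9n/D^2<0.023$. When it is feasible,

$$f(\hat x)-f^*\ge\frac16\,|\hat x_1-X(v_1)|^2.\tag{14}$$

**A stronger oracle.** We answer a query $x$ by revealing $u=X^{-1}(x_1)$ and the labels of all closed cells that contain $u$. These labels determine $X$ near $u$. They also determine its primitive near $u$, because the perturbation on each complete cell has integral zero. So they determine $h$ near $x$.

If only unrevealed labels are changed, the equation $X(u)=x_1$ remains true, and $u$ remains its only solution. By induction over the queries, the transcript is unchanged. Therefore, given $v$ and the transcript, the unrevealed labels are still independent and uniform.

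**The cells containing $v_1$.** Put $t_j=\omega(v_1/\rho_j)$ and

$$X^\circ=2v_1+a\sum_{j=1}^J\rho_j\lambda_j(v_1)\,t_j .$$

By Kolmogorov's maximal inequality, all cells containing $v_1$ are active except with probability $4a^2J/3<0.027$. When they are all active, $X(v_1)=X^\circ$.

Call level $j$ *useful* if $|t_j|\ge\tau$. The density of $v_1$ modulo $\rho_j$ is at most $2/\rho_j$, and $|\omega|<\tau$ on a fraction $4\tau$ of each period. So each level fails to be useful with probability at most $8\tau$. By Markov's inequality, at least $(1-400\tau)J$ levels are useful, except with probability $0.02$.

Call level $j$ *hidden* if the label $\lambda_j(v_1)$ has not been revealed. Suppose that $j$ is useful and hidden, and that a number $y$ is determined by $v$ and the transcript. Conditioning also on the other labels shows that

$$\mathbb P\big(|y-X^\circ|\le t\ \big|\ v,\text{ transcript}\big)\le\frac t{a\tau\rho_j},\qquad t>0.\tag{15}$$

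**Progress per query.** Before a query $x$, let $j$ be the smallest useful hidden level, and put

$$Y=\#\{i>j:\ |x_1-X^\circ|\le3\rho_i\}.$$

Set $Y=0$ if there is no such level.

The query reveals $\lambda_i(v_1)$ only if $|u-v_1|\le\rho_i$, which implies $|x_1-X(v_1)|\le3\rho_i$. Hence, when $X(v_1)=X^\circ$, it reveals at most $1+Y$ useful hidden levels. By (15),

$$\mathbb E\,Y\le\frac3{(B-1)a\tau}\le\tau .$$

Except with probability $0.02$, the sum of $Y$ over the $N$ queries is thus at most $50\tau N$.

Our parameters satisfy $(1+50\tau)N<(1-400\tau)J$. So, outside the events already excluded, some useful level is still hidden at the end. By (15), the probability that such a level exists and $|\hat x_1-X^\circ|\le\rho_{J+1}$ is at most $1/(Ba\tau)<0.001$.

The five excluded probabilities add up to less than $0.1$. On the remaining event, (14) gives

$$f(\hat x)-f^*\ge\tfrac16B^{-2(J+1)} .$$

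Finally, $B^2=O(N\ln^4N)$ and $(J+1-N)\ln B=O(N)$, with universal constants. The right-hand side is therefore at least $(c/(N\ln^4N))^N$. ∎

### F. Proof of Property 6

**First claim.** Let $\Lambda=n\kappa/\delta\ge16$, and choose $\beta\in(0,1)$ with $(1-\beta)(1+\gamma)>1$. Let $N$ be the integer part of the stated bound.

We have $m\le701\Lambda\ln^2N$ and $N\ge\Lambda^C-1$. So $m^{16}\le N^\beta$ once $C$ is large enough in terms of $\beta$. By Property 4, it then suffices that $(1-\beta)N\ln N\ge\ell$. Since $N\ge(1+\gamma)\ell/\ln\ell$, this holds for all $\ell$ above a threshold that depends only on $\gamma$. Enlarging $C$ covers the remaining values of $\ell$.

**Second claim.** The first claim shows that the upper limit is at most one. Property 5, applied with $N=\max\{3,N(\epsilon)\}$, gives

$$\ell\le N\ln\frac{N\ln^4N}c .$$

Hence $N\to\infty$ and $\ell\le(1+o(1))N\ln N$ as $\epsilon\to0$. It follows that $N(\epsilon)\ge(1-o(1))\ell/\ln\ell$.

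**Third claim.** With these parameters $m=O(n^{3/2}\ln^4N)$. So $N\ge m^{16}$ for large $N$, and the bound of Property 4 is $LD^2N^{-(1-o(1))N}$.

Let $\phi(v)\in[0,1]$ be the probability, given $v$, that the algorithm fails to attain this bound. Let $\nu_0=\mathcal N(0,L^2D^2I)$, and let $\nu$ be the true law of $v$. Property 4 gives $\int\phi\,d\nu_0\le2/\ln N$. For every $t>0$,

$$\int\phi\,d\nu\le\frac{2t}{\ln N}+\nu\Big(\frac{d\nu}{d\nu_0}>t\Big).$$

With $t=\sqrt{\ln N}$, the right-hand side tends to zero and does not depend on $h$ or $\Psi$. ∎
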